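\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\caC}{\mathcal{C}}
\newcommand{\caO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\braa}[1]{\langle\!\langle #1|}

\begin{document}

\title{Nearly query-optimal prediction of any given list of linear properties of a quantum channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Predicting linear properties $\Tr(O\,\Phi(\rho))$ of an unknown quantum channel $\Phi$ takes exponentially many queries in the worst case, but polynomially many for several special families of channels, inputs, and observables. We identify the quantity that governs this cost. Fix any compact convex class of channels that contains a constant channel, such as the class of all channels, and any list of $M$ linear properties known in advance. We prove that the optimal number of queries is given by a single-query quantity $\Lambda$, up to a constant rescaling of the accuracy $\epsilon$ and a factor polylogarithmic in $M$, $\Lambda$, and $1/\epsilon$. The lower bound holds for all coherent adaptive protocols. The matching protocol only repeats single-query probes, using collective measurements, classical feedback, and unrestricted computation. For the nonconvex class of unitary channels, queried without time reversal, we characterize the cost of every list of state--observable pairs, up to polylogarithmic factors, powers of $\epsilon$, and a quadratic change of the accuracy. As an application, we determine which families of input states allow an arbitrary channel to be predicted at every constant accuracy with polynomially many queries, for lists of at most exponential length whose observables have spectral width at least one.
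\end{abstract}

\maketitle

\section{Introduction}

An experimenter who studies an unknown quantum process $\Phi$ rarely needs its full description. Usually the aim is to predict a collection of numbers such as
\begin{equation}\label{eq:pairs}
f_l(\Phi)=\Tr\big(O_l\,\Phi(\rho_l)\big),\qquad l=1,\dots,M,
\end{equation}
where the $\rho_l$ are input states and the $O_l$ are observables with $\|O_l\|\le1$. For an unknown state, the analogous task can be solved with very few copies \cite{Aaronson18,HKP20,BO21}. A channel is harder, because the learner must also decide what to feed into it.

Li, Yi, Zhou, and Zhu \cite{LYZZ} showed how serious this difficulty is. For a unitary channel in dimension $d$, they gave a classical shadow protocol whose cost is linear in $d$ for observables of bounded Frobenius norm. They also proved an $\Omega(d/\log d)$ lower bound by hiding a Boolean function in the channel. He \emph{et al.}\ \cite{He26} later found the optimal dependence on the accuracy for such observables. These lower bounds concern the hardest requests. Other works obtain polynomial costs by restricting the inputs, the observables, or the channel \cite{HCP23,Caro24,Raza24}, each with its own protocol and analysis. This leaves a basic question. \emph{Given what is known about the channel and what one wants to predict, how many queries are needed?}

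We answer this question for every compact convex class of channels that contains a constant channel, and for every finite list of linear properties. Examples are the classes of all channels and of unital, mixed-unitary, Pauli, covariant, Gibbs-preserving, or entanglement-breaking channels. The answer is the \emph{probing cost} $\Lambda(\epsilon)$ of Definition~\ref{def:Lambda}. Informally, it is the cost of a much easier job. The learner is handed a candidate channel, chooses one probe state, and repeats that probe until the output separates the candidate from any single rival with different predictions. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal query number $Q(\epsilon)$ satisfies
\begin{equation}\label{eq:main}
\frac{\Lambda(9\epsilon)}{18}\;\le\; Q(\epsilon)\;\le\;\caO\Big(\Lambda(\epsilon/2)\,\log^7\frac{2M\Lambda(\epsilon/2)}{\epsilon}\Big).
\end{equation}
The constants are universal, and the dimensions enter only through $\Lambda$. In this setting, then, learning a table of predictions is about as expensive as checking one. Moreover, coherent processing between queries gives no Grover-type or Heisenberg-type speedup beyond the slack in Eq.~\eqref{eq:main}.

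Unitary channels do not form a convex class, and Eq.~\eqref{eq:main} fails for them. Theorem~\ref{thm:unitary} characterizes their cost, for every list of the form \eqref{eq:pairs} and for queries without time reversal, by an explicit quantity $\Gamma$. Here the two bounds differ by powers of $\epsilon$, logarithms, and a quadratic change of the accuracy. With the same slack, Theorem~\ref{thm:inputs} shows that for arbitrary channels and observables of spectral width at least one, the cost is an effective number $D$ of distinguishable input states. Table~\ref{tab:compare} summarizes the bounds.

Our protocol must know the list in advance, although the list may be exponentially long. It uses ancillas and collective measurements, and we make no claim about its running time.

\begin{table}[t]
\caption{\label{tab:compare}Query bounds for predicting $M$ linear properties within error $\epsilon$. In the first three rows the requests may arrive after the experiment and obey $\Tr O_l^2\le B$, and the lower bounds refer to the hardest requests. In the last three rows the list is fixed in advance, and both bounds hold for each list, under the conditions of the cited theorems.}
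\begin{ruledtabular}
\begin{tabular}{llll}
Source & Channels & Upper bound & Lower bound\\ \hline
Refs.~\cite{Kunjummen23,Levy24} & all & $\tilde\caO(d^2B\epsilon^{-2})$ & \\
Ref.~\cite{LYZZ} & unitary & $\tilde\caO(d\epsilon^{-2}+d\sqrt B\epsilon^{-1})$ & $\Omega(d/\log d)$\\
Ref.~\cite{He26} & unitary & the smaller of the above and $\tilde\caO(d^{3/2}\epsilon^{-1})$ & $\Omega(\min\{d\epsilon^{-2},d^{3/2}\epsilon^{-1}\})$\\ \hline
Theorems~\ref{thm:upper}, \ref{thm:lower} & convex, with a constant channel & $\tilde\caO(\Lambda(\epsilon/2))$ & $\Lambda(9\epsilon)/18$\\
Theorem~\ref{thm:unitary} & unitary & $\tilde\caO(\epsilon^{-2}[1+\Gamma(\epsilon^2/1024)])$ & $\Gamma(4\epsilon)/64$, if $\Gamma(4\epsilon)\ge C\epsilon^{-2}$\\
Theorem~\ref{thm:inputs} & all & $\tilde\caO(\epsilon^{-2}D(\epsilon^2/128))$ & $D(18\epsilon)/18$
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{sec:prelim} defines the task and the probing cost. Section~\ref{sec:protocol} gives the protocol, and Sec.~\ref{sec:lower} proves the lower bound. Section~\ref{sec:unitary} treats unitary channels. Section~\ref{sec:prior} discusses earlier work, Sec.~\ref{sec:app} contains the applications, and Sec.~\ref{sec:conclusion} concludes. Two longer proofs are given in the appendices.

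\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and query model}

All Hilbert spaces are finite dimensional, and $d$ is the input dimension of the unknown channel. We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms, and $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$ for the fidelity. A \emph{constant channel} has the form $\rho\mapsto\Tr(\rho)\tau$. The notation $\tilde\caO(x)$ hides a fixed power of $\log(2M(1+x)/\epsilon)$. Accuracies and failure probabilities lie in $(0,1)$.

An $N$-query protocol applies the unknown channel $N$ times. It may keep a quantum memory of any size and apply arbitrary channels between queries. It ends with a measurement. It has no access to the environment of the channel or to an inverse.

\begin{defn}[Prediction task]\label{def:task}
An instance consists of a compact class $\caC$ of channels and real affine functions $f_1,\dots,f_M$ that map $\caC$ into $[-1,1]$. The learner knows both. We denote by $Q(\epsilon)$ the least $N$ such that some $N$-query protocol, for every $\Phi\in\caC$, estimates all the $f_l(\Phi)$ with error at most $\epsilon$, with probability at least $2/3$.
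\end{defn}

This covers Eq.~\eqref{eq:pairs} and also experiments whose input is entangled with an ancilla. We call $\Phi$ and $\Psi$ \emph{$\epsilon$-far} if $|f_l(\Phi)-f_l(\Psi)|\ge\epsilon$ for some $l$.

\subsection{The probing cost}

For a matrix $Z$, let $\kett{Z}=\sum_{a,i}Z_{ai}|a\rangle|i\rangle$. A \emph{probe} is a state $\sigma$ on the input space. Sending half of its purification through $\Phi$ produces $\omega_\sigma(\Phi)=(\Phi\otimes\mathrm{id})(\kett{\sqrt\sigma}\braa{\sqrt\sigma})$. Set
\begin{equation}
h_\sigma(\Phi,\Psi)=1-F\big(\omega_\sigma(\Phi),\omega_\sigma(\Psi)\big).
\end{equation}
Telling two given channels apart with this probe takes about $1/h_\sigma$ repetitions.

\begin{defn}[Probing cost]\label{def:Lambda}
With the convention that an empty maximum is zero,
\begin{equation}
\Lambda(\epsilon)=\sup_{\Psi\in\caC}\ \min_{\sigma}\ \max_{\substack{\Phi\in\caC\\ \epsilon\text{-far from }\Psi}}\ \frac1{h_\sigma(\Phi,\Psi)}.
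\end{equation}
\end{defn}

The probe $I/d$ and compactness show that $\Lambda(\epsilon)$ is finite. It vanishes if no two channels are $\epsilon$-far, and it is at least one otherwise.

We use three standard facts about the fidelity \cite{Watrous}: Uhlmann's theorem, joint concavity, and the formula
\begin{equation}\label{eq:alberti}
F(\rho,\tau)=\inf_{X>0}\tfrac12\big[\Tr(\rho X)+\Tr(\tau X^{-1})\big].
\end{equation}

\begin{lemma}\label{lem:basic}
Let $V$ and $W$ be Stinespring isometries of $\Phi$ and $\Psi$ with a common environment, and put $G=(V-W)^\dagger(V-W)$. Then $h_\sigma(\Phi,\Psi)\le\frac12\Tr(\sigma G)$, with equality for a suitable choice of $V$. The function $h_\sigma(\Phi,\Psi)$ is continuous, concave in $\sigma$, and jointly convex in $(\Phi,\Psi)$.
\end{lemma}

\begin{proof}
We have $\frac12\Tr(\sigma G)=1-\mathrm{Re}\Tr(\sigma W^\dagger V)$. By Uhlmann's theorem, $h_\sigma$ is the minimum of this expression when $V$ is replaced by $(I\otimes u)V$, with $u$ unitary on the environment. A minimum of affine functions of $\sigma$ is concave. The other claims follow from the continuity and joint concavity of $F$.
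\end{proof}

For properties of the form \eqref{eq:pairs}, the same isometries give
\begin{equation}\label{eq:diff}
f_l(\Phi)-f_l(\Psi)=\mathrm{Re}\Tr\big[(V+W)^\dagger O_l(V-W)\rho_l\big],
\qquad |f_l(\Phi)-f_l(\Psi)|\le2\sqrt{\Tr(\rho_lG)},
\end{equation}
where the bound follows from the Cauchy--Schwarz inequality.

We also use the following form of Sion's minimax theorem \cite{Sion}. Let $\mathcal X$ and $\mathcal Z$ be convex, with $\mathcal Z$ compact. If $H(x,z)$ is continuous, concave in $x$, and convex in $z$, then $\sup_x\min_zH=\min_z\sup_xH$.

\section{Protocol for convex classes}\label{sec:protocol}

In this section $\caC$ is convex and $\Lambda=\Lambda(\epsilon/2)$. We assume $\Lambda\ge1$, since otherwise no query is needed.

\subsection{Choice of the probe}

Definition~\ref{def:Lambda} lets the probe depend on the channel, which the learner does not know. Convexity removes this obstacle. One probe makes progress on average over the unsettled properties, whatever the channel is.

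The learner keeps an interval $[a_l,b_l]$ for each $f_l$. Let $S$ be a nonempty set of indices whose intervals have length $w>2\epsilon$. To each $l\in S$ we attach two compact convex \emph{cells}, which correspond to the outer quarters of its interval:
\begin{equation}
\caC_{l,-}=\{\Phi\in\caC: f_l(\Phi)\le a_l+w/4\},\qquad
\caC_{l,+}=\{\Phi\in\caC: f_l(\Phi)\ge b_l-w/4\}.
\end{equation}
We label cells by $k\in S\times\{-,+\}$ and write $\avg_k$ for the uniform average.

\begin{lemma}\label{lem:design}
Suppose that all these cells are nonempty. There are a probe $\sigma$ and operators $X_k>0$ such that
\begin{align}
\Tr[X_k\,\omega_\sigma(\Phi)]&\le1 &&\text{for all }k\text{ and all }\Phi\in\caC_k,\label{eq:sound}\\
\avg_k g_k(\Psi)&\ge\frac1{4\Lambda} &&\text{for all }\Psi\in\caC,\label{eq:power}
\end{align}
where $g_k(\Psi)=1-\sqrt{\Tr[X_k^{-1}\omega_\sigma(\Psi)]}$.
\end{lemma}

\begin{proof}
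Let $\mathcal Z=\caC\times\prod_k\caC_k$, with points $z=(\Psi,(\Phi_k)_k)$. For each $l\in S$ we have $f_l(\Phi_{l,+})-f_l(\Phi_{l,-})\ge w/2>\epsilon$. Hence at least half of the $\Phi_k$ are $\epsilon/2$-far from $\Psi$. By Definition~\ref{def:Lambda}, for each $z$ some probe satisfies
\begin{equation}\label{eq:avgh}
\avg_k h_\sigma(\Phi_k,\Psi)\ge\frac1{2\Lambda}.
\end{equation}
The left side is concave in $\sigma$ and convex in $z$, and both range over compact convex sets. By the minimax theorem, a single $\sigma$ satisfies Eq.~\eqref{eq:avgh} for all $z$. Fix this probe and define
\begin{equation}
H\big((X_k)_k,z\big)=\avg_k\Big(1-\tfrac12\Tr[X_k\omega_\sigma(\Phi_k)]-\tfrac12\Tr[X_k^{-1}\omega_\sigma(\Psi)]\Big).
\end{equation}
This function is affine in $z$. It is concave in $(X_k)_k$ because the inverse is operator convex. By Eq.~\eqref{eq:alberti}, its supremum over $X_k>0$ is the left side of Eq.~\eqref{eq:avgh}. A second use of the minimax theorem gives operators $X_k$ with $H\ge1/(4\Lambda)$ on all of $\mathcal Z$.

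Let $c_k>0$ be the maximum of $\Tr[X_k\omega_\sigma(\Phi)]$ over $\caC_k$, and choose $\Phi_k$ to attain it. The inequality of arithmetic and geometric means gives
\begin{equation}
\avg_k\Big(1-\sqrt{c_k\Tr[X_k^{-1}\omega_\sigma(\Psi)]}\Big)\ge\frac1{4\Lambda}\qquad\text{for all }\Psi\in\caC.
\end{equation}
Replacing $X_k$ by $X_k/c_k$ proves both claims.
\end{proof}

Each $X_k$ yields a test of its cell. For an integer $n\ge1$, let $\Pi_{k,n}$ be the spectral projector of $X_k^{\otimes2n}$ for $[4,\infty)$. We have $\Pi_{k,n}\le X_k^{\otimes 2n}/4$ and $I-\Pi_{k,n}\le4(X_k^{-1})^{\otimes2n}$. Therefore
\begin{equation}\label{eq:test}
\Tr\big[\Pi_{k,n}\,\omega_\sigma(\Phi)^{\otimes2n}\big]\ 
\begin{cases}
\le1/4&\text{if }\Phi\in\caC_k,\\
\ge1-4(1-1/n)^{4n}\ge3/4&\text{if }g_k(\Phi)\ge1/n.
\end{cases}
\end{equation}

These tests need not commute. We run them together by means of the next lemma, a constant-accuracy form of dimension-free shadow tomography \cite{JHL26}. We do not claim it as new, but prove it in Appendix~\ref{app:tests} for completeness.

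\begin{lemma}\label{lem:tests}
Let $0\le E_1,\dots,E_K\le I$ and $m=128\lceil\log_2(2K/\delta)\rceil^4$. There is a measurement on $m$ copies of an unknown state $\omega$ that outputs a subset of $\{1,\dots,K\}$ with the following property. For every $\omega$, with probability at least $1-\delta$, the subset contains every $k$ with $\Tr(E_k\omega)\ge3/4$ and no $k$ with $\Tr(E_k\omega)\le1/4$.
\end{lemma}

\subsection{Learning and prediction phases}

The average in Eq.~\eqref{eq:power} may come from a few cells that are easy to reject, or from many that are hard to reject. The protocol searches for the right scale by doubling $n$. Put
\begin{equation}
L=\lceil\log_2(8\Lambda)\rceil+1,\qquad J=\lceil\log_{4/3}(1/\epsilon)\rceil,\qquad T=16\Lambda LJ(1+\ln M).
\end{equation}
Let $m$ be the number of copies in Lemma~\ref{lem:tests} for $2M$ tests and failure probability $\delta/T$.

The learning phase starts with all intervals equal to $[-1,1]$ and has $J$ stages. Each stage cuts one outer quarter from every interval. It begins with $S=\{1,\dots,M\}$. An index with an empty cell loses the corresponding quarter at once and leaves $S$. While $S$ is nonempty, the learner performs the following \emph{round}.
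\begin{enumerate}
\item Compute $\sigma$ and the $X_k$ from Lemma~\ref{lem:design}, and set $n=1$.
\item Use $2nm$ queries to prepare $m$ copies of $\omega_\sigma(\Phi)^{\otimes2n}$. Apply Lemma~\ref{lem:tests} to the projectors $\Pi_{k,n}$. Call the cells in the output \emph{rejected}.
\item If at least a fraction $n/(16\Lambda L)$ of the indices in $S$ have a rejected cell, cut one rejected quarter from each of their intervals, remove them from $S$, and end the round. Otherwise double $n$ and return to Step~2.
\end{enumerate}
The learner stops if it is about to exceed $4mT$ queries. The stored data are the intervals. In the prediction phase, the estimate of $f_l(\Phi)$ is the midpoint of the $l$th interval.

\subsection{Rigorous performance guarantees}

\begin{theorem}\label{thm:upper}
Let $\caC$ be compact and convex, and let $\Lambda=\Lambda(\epsilon/2)\ge1$. For every $\Phi\in\caC$, the protocol estimates all $M$ properties within error $\epsilon$, with probability at least $1-\delta$. The number of queries is at most
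\begin{equation}
4mT=\caO\Big(\Lambda\,\log^7\frac{2M\Lambda}{\epsilon\delta}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Consider first a run in which every call to Lemma~\ref{lem:tests} succeeds. By Eq.~\eqref{eq:test}, a cell containing $\Phi$ is never rejected, so each interval always contains $f_l(\Phi)$. Stage $j$ starts with intervals of length $2(3/4)^{j-1}>2\epsilon$, as Lemma~\ref{lem:design} requires. After stage $J$ the length is at most $2\epsilon$, so the midpoints are accurate.

We next show that every round ends with $n\le2^{L-1}$. For $l\in S$, put $\gamma_l=\max\{0,g_{l,-}(\Phi),g_{l,+}(\Phi)\}\in[0,1]$. The average of $\gamma_l$ over $S$ is at least $1/(4\Lambda)$, by Eq.~\eqref{eq:power}. Let $n$ range over $1,2,4,\dots,2^{L-1}$, and let $\alpha_n$ be the fraction of $l\in S$ with $\gamma_l\ge1/n$. Since $2^{L-1}\ge8\Lambda$,
\begin{equation}
\gamma_l\le\frac1{8\Lambda}+\sum_n\frac2n\,\mathbf 1[\gamma_l\ge1/n],
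\qquad\text{and hence}\qquad
\sum_n\frac{\alpha_n}{n}\ge\frac1{16\Lambda}.
\end{equation}
So $\alpha_n\ge n/(16\Lambda L)$ for one of these $L$ values of $n$. By Eq.~\eqref{eq:test}, the round ends at that value or earlier.

A round that ends at $n$ makes at most $n$ calls and $4nm$ queries. It multiplies $|S|$ by at most $\exp[-n/(16\Lambda L)]$. Every round of a stage except the last leaves $|S|\ge1$, so the final values of $n$ in those rounds sum to at most $16\Lambda L\ln M$. The last round has $n\le2^{L-1}\le16\Lambda$. Over all stages, the final values of $n$ therefore sum to at most $T$.

Thus a run without failures finishes within $T$ calls and $4mT$ queries. Each call uses fresh copies and fails with conditional probability at most $\delta/T$. A union bound completes the proof.
\end{proof}

\section{Lower bound for the query complexity}\label{sec:lower}

The protocol above never passes quantum information from one query to another. A general protocol can, and might gain by accumulating amplitude as in Grover search. The next theorem rules this out.

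\begin{theorem}\label{thm:lower}
If $\caC$ is compact and convex and contains a constant channel, then $Q(\epsilon)\ge\Lambda(9\epsilon)/18$. The bound holds even if the learner keeps its quantum memory and must estimate only one property, whose index is revealed after the last query.
\end{theorem}

\begin{cor}
For such a class, suppose that some protocol achieves accuracy $\epsilon$ with $N\ge1$ queries. Then the protocol of Sec.~\ref{sec:protocol} achieves accuracy $18\epsilon$ with $\tilde\caO(N)$ queries.
\end{cor}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection*{Part 1: Two channels with different predictions}

We may assume $\Lambda(9\epsilon)>0$. Fix $0<\Lambda'<\Lambda(9\epsilon)$. By Definition~\ref{def:Lambda}, there is a $\Psi\in\caC$ such that every probe $\sigma$ admits a $9\epsilon$-far channel $\Phi\in\caC$ with $h_\sigma(\Phi,\Psi)\le1/\Lambda'$. Let $\Xi\in\caC$ be a constant channel with output $\tau$, and set $\Psi'=(\Psi+\Xi)/2$.

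Take a successful $N$-query protocol, where necessarily $N\ge1$, and run it on $\Psi'$. Let $\sigma$ be the average of the reduced states that enter its $N$ queries. Choose $\Phi$ for this probe. Lemma~\ref{lem:basic} gives isometries $V$ for $\Phi$ and $W$ for $\Psi$ such that
\begin{equation}\label{eq:smallG}
\Tr(\sigma G)\le2/\Lambda',\qquad G=(V-W)^\dagger(V-W)=2I-W^\dagger V-V^\dagger W.
\end{equation}
Set $\Phi'=\Psi/4+\Phi/4+\Xi/2$. Both $\Psi'$ and $\Phi'$ lie in $\caC$. For some $l$, the values $f_l(\Psi')$ and $f_l(\Phi')$ differ by at least $9\epsilon/4>2\epsilon$.

\subsubsection*{Part 2: The two channels are hard to distinguish}

Let $|\tau\rangle$ purify $\tau$. The isometry $|\tau\rangle\otimes I$ implements $\Xi$ by moving the input into the environment. Define
\begin{equation}
K_0=\frac1{\sqrt2}\Big[W\oplus\big(|\tau\rangle\otimes I\big)\Big],\qquad
K_1=\frac1{\sqrt2}\Big[\frac{W+V}2\oplus\Big(|\tau\rangle\otimes\frac{I+V^\dagger W}2\Big)\Big],
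\end{equation}
where the direct sum is taken in the environment. Then $K_0$ is a Stinespring isometry of $\Psi'$.

The map $\Phi'-\Tr_{\rm env}K_1(\cdot)K_1^\dagger$ is completely positive. For the first summand of $K_1$, this holds because the maps generated by $(W+V)/2$ and $(W-V)/2$ add up to $(\Psi+\Phi)/2$. For the second, it holds because $(I+V^\dagger W)/2$ is a contraction. Using $(W+V)^\dagger(W+V)=4I-G$, we also find
\begin{equation}\label{eq:K}
K_0^\dagger K_1=\frac{2I+W^\dagger V+V^\dagger W}{4}=I-\frac G4,\qquad K_1^\dagger K_1\le I-\frac G8 .
\end{equation}
The constant channel has canceled the anti-Hermitian part of $W^\dagger V$, which a protocol could accumulate coherently. The mixing of $\Phi$ with $\Psi$ supplies the damping in the second relation.

Dilate the protocol's own operations to isometries. Let $\psi_t$ and $\phi_t$ be the global vectors before query $t$ when every query is implemented by $K_0$ and by $K_1$, respectively. The index $N+1$ denotes the final vectors. Put $x_t=\|G^{1/2}\psi_t\|$ and $y_t=\|G^{1/2}\phi_t\|$. By Eq.~\eqref{eq:K},
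\begin{equation}
\|\psi_{t+1}-\phi_{t+1}\|^2-\|\psi_t-\phi_t\|^2\le-\frac{y_t^2}8+\frac{x_ty_t}2\le\frac{x_t^2}2 .
\end{equation}
Now $\psi_1=\phi_1$ and $\sum_tx_t^2=N\Tr(\sigma G)$. Hence Eq.~\eqref{eq:smallG} gives $\|\psi_{N+1}-\phi_{N+1}\|^2\le N/\Lambda'$.

Let $E$ be the effect for the event that the estimate of $f_l$ lies within $\epsilon$ of $f_l(\Psi')$. This event has probability at least $2/3$ under $\Psi'$, so $\|E^{1/2}\psi_{N+1}\|^2\ge2/3$. It has probability at most $1/3$ under $\Phi'$. By the complete positivity noted above, $\|E^{1/2}\phi_{N+1}\|^2\le1/3$. Therefore
\begin{equation}
N/\Lambda'\ge\big(\sqrt{2/3}-\sqrt{1/3}\big)^2>1/18 .
\end{equation}
Letting $\Lambda'$ tend to $\Lambda(9\epsilon)$ proves the bound. The effect $E$ may depend on $l$ in any way, which proves the last claim of the theorem. \hfill$\square$

\subsection{Role of the constant channel and of feedback}

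The constant channel cannot simply be dropped. Let $\caC$ consist of the qubit channels that apply $\mathrm{diag}(1,e^{\rmi\theta})$ with probability $p$ and do nothing otherwise. Here $\theta$ is small and known, and the property is $p$. By Lemma~\ref{lem:basic}, all values of $h_\sigma$ are at most $\theta^2/2$, so $\Lambda(\epsilon)\ge2/\theta^2$. However, $\lfloor1/\theta\rfloor$ sequential queries multiply an off-diagonal entry of the state by $e^{\rmi p}+\caO(\theta)$. Thus $\caO(1/\theta)$ queries suffice at fixed accuracy.

Feedback cannot be dropped either. Consider classical channels $P(y|x)$ on $\{0,\dots,M\}$ such that $P(1|l)\le P(l|0)$ for all $l\ge1$, and let $f_l=P(1|l)$. This class is convex and contains the channel that always outputs $0$. Querying the input $0$ reveals the few indices for which $f_l$ can be large, so polylogarithmically many queries suffice at fixed accuracy. In contrast, for $N$ parallel queries there is an $l$ that appears among the measured inputs with probability at most $N/M$. Take the two deterministic channels that map $0$ to $l$, map $l$ to $0$ or to $1$, and map all other inputs to $0$. Distinguishing them, as any accuracy below $1/2$ requires, forces $N\ge M/3$.

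\section{Prediction for unitary channels}\label{sec:unitary}

We return to the setting of Ref.~\cite{LYZZ}. Fix a list of the form \eqref{eq:pairs} in dimension $d$, and let $Q_{\rm U}(\epsilon)$ be its query complexity over all unitary channels.

A unitary cannot compress a highly mixed state into a small eigenspace of an observable, so the spectra of both matter. For a projector $P$, define the \emph{swing}
\begin{equation}\label{eq:swing}
s_l(P)=\max_U\Tr(O_lUP\rho_lPU^\dagger)-\min_U\Tr(O_lUP\rho_lPU^\dagger)=\sum_{i=1}^dp_i\,(o_i-o_{d+1-i}).
\end{equation}
Here $p_i$ and $o_i$ are the eigenvalues of $P\rho_lP$ and $O_l$ in decreasing order. The swing measures how much the action on the subspace $P$ can change the $l$th prediction. Let
\begin{equation}
\Gamma(\eta)=\min_\sigma\ \max_{l,P:\ s_l(P)\ge\eta}\ \frac1{\Tr(\sigma P)},
\end{equation}
where an empty maximum is again zero. The probe $I/d$ shows that $\Gamma(\eta)\le d$ for $\eta>0$.

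\begin{theorem}\label{thm:unitary}
There is a universal constant $C$ such that, for every list of the form \eqref{eq:pairs},
\begin{align}
Q_{\rm U}(\epsilon)&\le\tilde\caO\big(\epsilon^{-2}\,[1+\Gamma(\epsilon^2/1024)]\big),\label{eq:Uupper}\\
Q_{\rm U}(\epsilon)&\ge\Gamma(4\epsilon)/64\qquad\text{whenever }\Gamma(4\epsilon)\ge C\epsilon^{-2}.\label{eq:Ulower}
\end{align}
The upper bound holds for all unital channels. The lower bound is for protocols without access to $U^\dagger$. It holds even if only one property, revealed after the last query, must be estimated.
\end{theorem}

The proof is in Appendix~\ref{app:unitary}. For the upper bound, we estimate the probing cost of the unital channels and apply Theorem~\ref{thm:upper}. For the lower bound, we show that a Haar-random unitary can be reprogrammed on a rarely probed subspace without the learner noticing. Since the two bounds cover unitary and unital channels alike, the promise of unitarity saves nothing over that of unitality, beyond the slack in the theorem.

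For example, take $\rho_l=|l\rangle\langle l|$ for $l=1,\dots,d$, with the single observable $O_l=|1\rangle\langle1|$. Choosing $P=\rho_l$ gives $\Gamma(\eta)=d$ for $\eta\le1$, so $Q_{\rm U}(1/4)=\Omega(d)$. The answers form a probability distribution and can be written to constant accuracy in $\caO(\log d)$ bits. So the hardness does not come from a long Boolean function hidden in the answers, as it does in Ref.~\cite{LYZZ}. With time reversal the task is easy, since one can measure copies of $U^\dagger|1\rangle$.

This example also shows that Theorem~\ref{thm:upper} needs convexity. For a candidate $U$, the probe $U^\dagger|1\rangle$ gives $h_\sigma\ge\epsilon^2/2$ against every $\epsilon$-far unitary. The probing cost within the unitary class is therefore at most $2/\epsilon^2$.

\section{Comparison with previous works}\label{sec:prior}

\subsection{Classical shadows and learning of channels}

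The protocols of Refs.~\cite{Kunjummen23,Levy24,LYZZ,He26} need no advance knowledge of the requests, and ours does not replace them in that role. Their cost is at least linear in $d$ for general requests, and it grows with the Frobenius norm of the observables. Ours adapts to the class and the list. Our lower bounds do apply to such shadow protocols, for any finite family of requests that they are meant to serve.

Caro \cite{Caro24} treats arbitrary channels with Pauli-sparse inputs and observables. Raza \emph{et al.}\ \cite{Raza24} treat Pauli channels and channels of bounded gate complexity. Huang, Chen, and Preskill \cite{HCP23} bound the average error over random inputs, which is a different criterion, and their algorithm is computationally efficient. These works give sufficient conditions for efficient prediction. We are not aware of an earlier characterization for arbitrary lists of channel properties.

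\subsection{Estimation and experimental design}

For one linear functional and independent classical samples from a convex model, the optimal error is governed by a Hellinger modulus \cite{DL91,JN09}. This theory has been applied to quantum states measured in a fixed way \cite{Seshadri24}, and it inspires the operators $X_k$ in Lemma~\ref{lem:design}. The minimax choice of an experiment for a candidate hypothesis goes back to Chernoff \cite{Chernoff59}. Related quantities are randomized certificate complexity \cite{Aaronson08} and the decision-estimation coefficient \cite{Foster21}. For states, Chen, Gong, and Ye \cite{CGY24} characterize the cost of estimating any set of Pauli observables with restricted measurements.

The new step in Theorem~\ref{thm:upper} is to combine a probe that works on average over the unsettled properties with elimination at a variable scale. This makes the overhead polylogarithmic in $M$, with no factor for the size of the class. It also relies on Lemma~\ref{lem:tests} being free of the dimension. The shadow tomography bounds of Refs.~\cite{Aaronson18,BO21} contain the logarithm of the dimension, which for our blocks of up to $\caO(\Lambda)$ copies would cost a further factor of $\Lambda$.

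\subsection{Limits on coherent queries}

Regev and Schiff \cite{RS08} showed that a faulty oracle destroys the Grover speedup. We borrow their idea of following a damped vector. Using the freedom in the Kraus operators to cancel a coherent term is standard in noisy metrology \cite{DM14}. Theorem~\ref{thm:lower} joins the two ideas in a bound that holds for distant channels and arbitrary lists. Tang and Wright \cite{TW25} showed that amplitude amplification needs inverse queries, and the random phases in Appendix~\ref{app:unitary} exploit the same mechanism.

\section{Applications}\label{sec:app}

\subsection{Which inputs allow efficient prediction?}

Let $\caC$ be the class of all channels, and fix a list of the form \eqref{eq:pairs}. Define
\begin{equation}
D(\eta)=\min\big\{\Tr X:\ X\ge0,\ \Tr(\rho_l-X)_+\le\eta\ \text{for all }l\big\},
\end{equation}
where $(\cdot)_+$ denotes the positive part. This is a semidefinite program in the inputs alone. The value $D(0)$ is $M$ times the best probability of identifying a uniformly random $l$ from one copy of $\rho_l$ \cite{KRS09}. Thus $D(\eta)$ is an effective number of distinguishable inputs, and $\log D(\eta)$ is a smoothed max-information. The \emph{spectral width} of an observable is its largest eigenvalue minus its smallest.

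\begin{theorem}\label{thm:inputs}
If every $O_l$ has spectral width at least one, then
\begin{equation}
D(18\epsilon)/18\le Q(\epsilon)\le\tilde\caO\big(\epsilon^{-2}D(\epsilon^2/128)\big).
\end{equation}
The upper bound needs no assumption on the widths.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to prove $D(2\epsilon)\le\Lambda(\epsilon)\le16\,\epsilon^{-2}D(\epsilon^2/32)$.

For the right inequality, let $X$ attain $D(\epsilon^2/32)$ and put $\sigma=X/\Tr X$. Take $\epsilon$-far channels, with isometries that give equality in Lemma~\ref{lem:basic}. By Eq.~\eqref{eq:diff}, $\Tr(\rho_lG)\ge\epsilon^2/4$ for some $l$. Since $0\le G\le4I$, we get $\Tr(XG)\ge\epsilon^2/4-4\epsilon^2/32=\epsilon^2/8$. Hence $h_\sigma\ge\epsilon^2/(16\Tr X)$.

The left inequality is trivial for $\epsilon\ge1/2$. Otherwise $\Lambda=\Lambda(\epsilon)\ge1$. Let $\Psi$ be a constant channel with output $\tau$, and let $\sigma$ be an optimal probe for it. Fix $l$, and let $P$ project onto the positive eigenspace of $\rho_l-\Lambda\sigma$. Then $\Tr(\sigma P)<1/\Lambda$. Choose an eigenvector $v$ of $O_l$ whose eigenvalue differs from $\Tr(O_l\tau)$ by at least $1/2$, and set
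\begin{equation}
\Phi(\rho)=\Tr[(I-P)\rho]\,\tau+\Tr(P\rho)\,|v\rangle\langle v|.
\end{equation}
Let $|\tau\rangle$ and $|v'\rangle$ be orthogonal purifications of the two outputs. The isometries $W=|\tau\rangle\otimes I$ and $V=|\tau\rangle\otimes(I-P)+|v'\rangle\otimes P$ have $G=2P$. So $h_\sigma(\Phi,\Psi)<1/\Lambda$, and the two channels are not $\epsilon$-far. Their values of $f_l$ differ by at least $\Tr(P\rho_l)/2$. Therefore $\Tr(\rho_l-\Lambda\sigma)_+\le\Tr(P\rho_l)<2\epsilon$, and $X=\Lambda\sigma$ is feasible.
\end{proof}

\begin{cor}\label{cor:iff}
Consider lists of $M\le2^{\poly(n)}$ pairs on $n$ qubits whose observables have spectral width at least one. Arbitrary channels can be predicted with $\poly(n)$ queries at every constant accuracy if and only if $D(\eta)\le\poly(n)$ for every constant $\eta>0$. If the inputs are pure, the same criterion holds for unitary channels queried without time reversal.
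\end{cor}

\begin{proof}
Only necessity for unitary channels remains. For pure inputs, $s_l(P)\ge\Tr(P\rho_l)$, so $\Gamma=\Gamma(\eta)\ge1$ for $\eta\le1$. Let $\sigma$ attain $\Gamma$, and let $P$ project onto the positive eigenspace of $\rho_l-\Gamma\sigma$. Then $\Tr(\sigma P)<1/\Gamma$, so $\Tr(P\rho_l)\le s_l(P)<\eta$. Thus $D(\eta)\le\Gamma(\eta)$, and Theorem~\ref{thm:unitary} applies.
\end{proof}

The following three cases follow from simple choices of $X$. In each, the channel and the bounded observables are arbitrary.
\begin{enumerate}
\item For arbitrary inputs, $X=I$ gives $\tilde\caO(d/\epsilon^2)$ queries, whatever the output dimension and the Frobenius norms. For $n$-qubit channels, the list may contain all pairs described by circuits of a fixed polynomial size over a finite gate set. This gives a classical record for all of them at cost $d\,\epsilon^{-2}\poly(n,\log(1/\epsilon))$.
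\item If every input has at most $s$ Pauli terms, then $\rho_l\le sI/d$, and $\tilde\caO(s/\epsilon^2)$ queries suffice. So for a known list, sparsity of the observables is not needed for query efficiency.
\item Suppose that each input agrees with a fixed $n$-qubit state $\tau$ outside some set $A$ of $k$ qubits, as after a local quench. Then $\rho_l\le2^kI_A\otimes\Tr_A\tau$. Summing over $A$ gives $\tilde\caO\big(4^k\binom nk/\epsilon^2\big)$ queries.
\end{enumerate}

\subsection{Channels with symmetry}

Prior knowledge of the channel can take the place of a restriction on the inputs. Let $\caC$ consist of the channels that are covariant under given unitary representations of a compact group. Suppose that the irreducible representation $\lambda$, of dimension $d_\lambda$, occurs $m_\lambda$ times in the input space. Then every list of the form \eqref{eq:pairs} satisfies
\begin{equation}\label{eq:cov}
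Q(\epsilon)\le\tilde\caO\Big(\epsilon^{-2}\sum_\lambda m_\lambda\Big).
\end{equation}

Indeed, Eq.~\eqref{eq:diff} shows that $\epsilon$-far channels have $h_{\rho_l}\ge\epsilon^2/8$ for some $l$. Covariance makes $h_\sigma$ constant on group orbits. By concavity, the group average $\bar\rho_l$ also has $h_{\bar\rho_l}\ge\epsilon^2/8$. Every invariant state is bounded by $X=\bigoplus_\lambda I_{m_\lambda}\otimes I_{d_\lambda}/d_\lambda$, whose trace is $\sum_\lambda m_\lambda$. Lemma~\ref{lem:basic} then gives $h_{X/\Tr X}\ge\epsilon^2/(8\Tr X)$, and Theorem~\ref{thm:upper} proves Eq.~\eqref{eq:cov}. The cost is $\tilde\caO(\epsilon^{-2})$ for Pauli channels and $\tilde\caO(n^2\epsilon^{-2})$ for permutation-covariant channels on $n$ qubits.

\section{Conclusion}\label{sec:conclusion}

For a compact convex class of channels that contains a constant channel, a single-query quantity determines the cost of predicting any known list of linear properties, up to logarithms and a constant rescaling of the accuracy. A weaker but explicit characterization holds for unitary channels without time reversal. The exponential bound of Ref.~\cite{LYZZ} thus becomes one case of a bound that can be evaluated list by list.

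Several questions remain. The power of the logarithm in Theorem~\ref{thm:upper} is unlikely to be optimal. We do not have a characterization for unitary channels at a single scale of accuracy, or one that allows time reversal. It would also be useful to know when the protocol can be made computationally efficient, and what replaces $\Lambda$ if collective measurements are forbidden.

\appendix

\section{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

The proof follows the idea, which we attribute to Ref.~\cite{JHL26}, of iterating the pretty good measurement (PGM) while updating a posterior.

\emph{A mean-square inequality.} The following bound is known \cite{Mishra23}. Take a finite ensemble $(p_x,\tau_x)$ with average $\bar\tau$. Its PGM has effects $\bar\tau^{-1/2}p_y\tau_y\bar\tau^{-1/2}$ on the support of $\bar\tau$. Let $x$ be the true label and $y$ the outcome. Let $g$ be a real function of the label, and let $\hat g$ be an estimate of $g(x)$ obtained from any other measurement. Then
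\begin{equation}\label{eq:pgm}
\E\,[g(x)-g(y)]^2\le2\,\E\,[g(x)-\hat g]^2 .
\end{equation}

To see this, put $Y=\sum_xp_xg(x)\tau_x$. Let $A=\sum_j\hat g_jN_j$, where the $N_j$ are the effects of the other measurement. Then
\begin{equation}
\E\,g(x)g(y)=\|\bar\tau^{-1/4}Y\bar\tau^{-1/4}\|_2^2\ge2\Tr(YA)-\|\bar\tau^{1/4}A\bar\tau^{1/4}\|_2^2\ge2\Tr(YA)-\Tr(\bar\tau A^2).
\end{equation}
The first inequality expands a squared norm, and the second is Cauchy--Schwarz. Moreover, $\Tr(YA)=\E\,g(x)\hat g$. We also have $\Tr(\bar\tau A^2)\le\E\,\hat g^2$, because $A^2\le\sum_j\hat g_j^2N_j$. Since $y$ has the same distribution as $x$, the left side of Eq.~\eqref{eq:pgm} equals $2\E g(x)^2-2\E g(x)g(y)$. This proves Eq.~\eqref{eq:pgm}.

\emph{Reduction to a prior.} Measurements on $m$ copies whose outcomes are subsets of $\{1,\dots,K\}$ form a compact convex set. For each state, the failure probability is linear in the measurement. Suppose that every finitely supported prior admits a measurement with average failure probability at most $\delta$. By the minimax theorem, every finite set of states then admits a measurement that fails with probability at most $\delta$ on each member. By compactness, one measurement works for all states. So we fix a finitely supported prior $p_0$ on states $\omega_x$.

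\emph{The measurement.} Put $r=\lceil\log_2(2K/\delta)\rceil$ and $\nu=128r^3$, so that $m=r\nu$. For $t=0,\dots,r-1$, apply the PGM of the ensemble $(p_t(x),\omega_x^{\otimes\nu})$ to $\nu$ fresh copies, and let $p_{t+1}$ be the resulting posterior. This procedure does not depend on $k$.

Fix $k$, write $u(x)=\Tr(E_k\omega_x)$, and set
\begin{equation}
a_t=\frac12-\frac t{4r},\qquad b_t=\frac12+\frac t{4r},\qquad \mu_t=\min\{p_t(u\le a_t),\,p_t(u\ge b_t)\}.
\end{equation}
We include $k$ in the output if $p_r(u\ge3/4)\ge p_r(u\le1/4)$. The probability of an error on $k$ is then $\E\mu_r$.

Condition on the first $t$ outcomes. By symmetry, assume $\mu_t=p_t(u\ge b_t)$. Let $\zeta$ be the function that vanishes below $b_t+1/(8r)$, equals one above $b_{t+1}$, and is linear in between. Its Lipschitz constant is $8r$. Take $g(x)=\zeta(u(x))$ and $\hat g=\zeta(\hat u)$, where $\hat u$ is the acceptance frequency when $E_k$ is measured on each of the $\nu$ copies.

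If $u(x)\ge b_t$, the mean squared error of $\hat g$ is at most $(8r)^2/(4\nu)=1/(8r)$. If $u(x)<b_t$, Hoeffding's inequality bounds it by $\exp[-2\nu/(8r)^2]=e^{-4r}$. On the other hand, given the PGM outcome $y$, and writing $c=g(y)$,
\begin{equation}
\E\big[(g(x)-c)^2\,\big|\,y\big]\ge c^2\,p_{t+1}(u\le a_{t+1})+(1-c)^2\,p_{t+1}(u\ge b_{t+1})\ge\mu_{t+1}/2 .
\end{equation}
Equation~\eqref{eq:pgm} therefore gives $\E\mu_{t+1}\le\frac12\E\mu_t+4e^{-4r}$. Hence $\E\mu_r\le2^{-r}+8e^{-4r}\le2^{1-r}\le\delta/K$. A union bound over $k$ completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:unitary}}\label{app:unitary}

\subsection{Upper bound}

Put $\eta=\epsilon^2/256$ and $\bar\Gamma=\max\{1,\Gamma(\eta)\}$. We show that the unital channels have $\Lambda(\epsilon)\le512\,\bar\Gamma/\epsilon^2$. Equation~\eqref{eq:Uupper} then follows from Theorem~\ref{thm:upper}, after replacing $\epsilon$ by $\epsilon/2$ in this bound.

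Let $\sigma_*$ attain $\Gamma(\eta)$, and set $\sigma=(\sigma_*+I/d)/2$ and $\kappa=\epsilon/8$. Suppose that unital channels $\Phi$ and $\Psi$ satisfy $h_\sigma(\Phi,\Psi)<\kappa^2/(8\bar\Gamma)$. We must show that they are not $\epsilon$-far.

Take isometries that give equality in Lemma~\ref{lem:basic}. Let $P$ be the spectral projector of $G$ for $(\kappa^2,\infty)$, and let $r$ be its rank. Then $\|(V-W)(I-P)\|\le\kappa$ and $\Tr(\sigma P)<1/(4\bar\Gamma)$. It follows that $r<d/2$ and $\Tr(\sigma_*P)<1/\bar\Gamma$. Hence $s_l(P)<\eta$ for every $l$.

Fix $l$, use the notation of Eq.~\eqref{eq:swing}, and put $O'=O_l-o_{\lceil d/2\rceil}I$. Let $\beta_1\ge\beta_2\ge\cdots$ be the singular values of $O'$, so that $\beta_1\le2$. For $i\le d/2$, the interval $[o_{d+1-i},o_i]$ contains $o_{\lceil d/2\rceil}$ and all but at most $2i-2$ eigenvalues of $O_l$. Therefore $\beta_{2i}\le\beta_{2i-1}\le o_i-o_{d+1-i}$. Since $p_j=0$ for $j>r$,
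\begin{equation}
\sum_j\beta_jp_j\le\sum_{i\le r}(o_i-o_{d+1-i})(p_{2i-1}+p_{2i})\le2s_l(P)<2\eta .
\end{equation}
The output of a unital channel is majorized by its input \cite{Watrous}. Consequently,
\begin{equation}
\|O'VP\sqrt{\rho_l}\|_2^2=\Tr[O'^2\,\Phi(P\rho_lP)]\le\sum_j\beta_j^2p_j<4\eta ,
\end{equation}
and the same holds for $W$. In Eq.~\eqref{eq:diff} we may replace $O_l$ by $O'$. Splitting $V-W$ along $I-P$ and $P$ gives
\begin{equation}
|f_l(\Phi)-f_l(\Psi)|\le4\kappa+2\|O'(V-W)P\sqrt{\rho_l}\|_2<4\kappa+8\sqrt\eta=\epsilon ,
\end{equation}
as required.

\subsection{Auxiliary lemmas}

Throughout, $U$ is Haar distributed on the unitary group in dimension $d$. Polynomials in the entries of a matrix contain no complex conjugates. The first lemma says that such a polynomial cannot aim at rows of $U$ on which it does not depend.

\begin{lemma}\label{lem:rows}
Let $P'$ be a projector of rank $r$. Let $\xi$, with values in $\mathbb C^d$ tensored with an ancilla, be a homogeneous polynomial of degree $k<d$ in the entries of $(I-P')U$. Then
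\begin{equation}
\E\|P'U\xi\|^2\le\frac r{d-k}\,\E\|\xi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $T_\pi$ denote permutation operators. For $j\le d$, the Weingarten formula \cite{CS06} reads
\begin{equation}
\mathsf M_j:=\E\big(\kett U\braa U\big)^{\otimes j}=\sum_{\pi\in\mathrm S_j}T_\pi\otimes T_\pi\Omega_j^{-1},\qquad \Omega_j=\sum_{\pi\in\mathrm S_j}d^{\,\mathrm{cycles}(\pi)}T_\pi .
\end{equation}
The first factor acts on the row indices and the second on the column indices. Jucys' identity \cite{Jucys74} states that $\Omega_{k+1}=(\Omega_k\otimes I)(d+\mathsf J)$, where $\mathsf J=\sum_{j\le k}T_{(j,k+1)}$. The operator $\mathsf J$ is Hermitian, has norm at most $k$, and commutes with all permutations of the first $k$ indices.

Let $\Pi_0=(I-P')^{\otimes k}$ and $\Pi=\Pi_0\otimes P'$ act on the row indices. Then $\Pi T_\pi\Pi=0$ unless $\pi$ fixes $k+1$. With $\mathsf J$ acting on the column indices, we obtain
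\begin{equation}\label{eq:compress}
\Pi\,\mathsf M_{k+1}\Pi=\big[\Pi_0\mathsf M_k\Pi_0\otimes(P'\otimes I)\big](d+\mathsf J)^{-1}\le\frac{\Pi_0\mathsf M_k\Pi_0\otimes(P'\otimes I)}{d-k}.
\end{equation}
The inequality holds because the two factors are positive and commute.

Let $Z$ have independent standard complex Gaussian entries, independent of $U$. Then $P'\otimes I=\E\kett{P'Z}\braa{P'Z}$. The vector $P'U\xi$ is the image of $\Pi\kett U^{\otimes(k+1)}$ under a fixed linear map. Conjugating Eq.~\eqref{eq:compress} by this map and taking the trace gives
\begin{equation}
\E\|P'U\xi\|^2\le\frac{\E\|P'Z\xi\|^2}{d-k}=\frac{r\,\E\|\xi\|^2}{d-k}.\qedhere
\end{equation}
\end{proof}

\begin{lemma}[Reprogramming]\label{lem:plant}
Consider a protocol with $1\le N\le d/2$ queries. Let $\bar\omega$ be its final state, averaged over the Haar-random oracle $U$. Let $\sigma_0$ be the reduced state entering a query, averaged over $U$ and over the $N$ queries. Fix a projector $P$ of rank $r<d$ and a unitary $Y$, and define
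\begin{equation}
U_Y=Y(e^{\rmi\varphi}P+R).
\end{equation}
Here $\varphi$ is uniform, and $R$ is an independent Haar-random unitary on the range of $I-P$, extended by zero. Let $\bar\omega_Y$ be the average final state for the oracle $U_Y$. Then
\begin{equation}
\tfrac12\|\bar\omega-\bar\omega_Y\|_1\le4N\big[\Tr(\sigma_0P)+r/d\big].
\end{equation}
\end{lemma}

\begin{proof}
Dilate the protocol's operations to isometries, and include all registers in the final state. If each query is replaced by a matrix $Z$, the final vector $\psi(Z)$ is a homogeneous polynomial in the entries of $Z$. This is where we use the absence of inverse queries. Put $P'=YPY^\dagger$ and
\begin{equation}
Z_*=(I-P')U(I-P),\qquad \omega_*=\E\,\psi(Z_*)\psi(Z_*)^\dagger .
\end{equation}
We show that $\bar\omega\ge\omega_*$ and $\bar\omega_Y\ge\omega_*$. The trace distance is then at most $1-\Tr\omega_*$, which we bound last.

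\emph{Step 1: $\bar\omega\ge\omega_*$.} The Haar measure is invariant under
\begin{equation}
U\mapsto(I-P'+e^{\rmi\alpha}P')\,U\,(I-P+e^{\rmi\beta}P).
\end{equation}
After this substitution, $\psi$ is a polynomial in $e^{\rmi\alpha}$ and $e^{\rmi\beta}$ with constant term $\psi(Z_*)$. Averaging $\psi\psi^\dagger$ over both phases gives a sum of positive operators, one for each coefficient. Keeping only the constant term proves the claim. The same argument with $\alpha$ alone shows that, at every time, the average state for the oracle $U$ dominates the average state for $(I-P')U$.

\emph{Step 2: $\bar\omega_Y\ge\omega_*$.} Averaging over $\varphi$ in the same way gives $\bar\omega_Y\ge\E\,\psi(YR)\psi(YR)^\dagger$. Write $Z_*=YA$, where $A=(I-P)Y^\dagger U(I-P)$ is a contraction on the range of $I-P$. For $R$ independent of $U$, the matrices $RA$ and $A$ have the same distribution. It therefore suffices to prove, for each vector $v$ and each fixed contraction $A$ on that range, that
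\begin{equation}\label{eq:maxprinciple}
\E_R|\langle v,\psi(YRA)\rangle|^2\le\E_R|\langle v,\psi(YR)\rangle|^2 .
\end{equation}
Take a singular value decomposition $A=u\,\mathrm{diag}(z)\,u'$, and let each $z_i$ range over the closed unit disk. The left side of Eq.~\eqref{eq:maxprinciple} is subharmonic in each $z_i$, so it is maximized with all $|z_i|=1$. There $A$ is unitary, and equality holds by invariance of the Haar measure.

\emph{Step 3: the lost norm.} Let $\phi_t$ and $\chi_t$ be the vectors before query $t$ for the matrices $Z_*$ and $(I-P')U$, respectively. Then
\begin{equation}\label{eq:loss}
1-\Tr\omega_*=\sum_{t=1}^N\E\Big[\|P\phi_t\|^2+\|P'U(I-P)\phi_t\|^2\Big].
\end{equation}
The vector $(I-P)\phi_t$ has norm at most one and is homogeneous of degree $t-1$ in the entries of $(I-P')U$. By Lemma~\ref{lem:rows}, the second terms sum to at most $2Nr/d$.

For the first terms, we use that $(I-P')U$ is a contraction:
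\begin{equation}
\|\chi_{t+1}-\phi_{t+1}\|^2\le\|\chi_t-(I-P)\phi_t\|^2=\|\chi_t-\phi_t\|^2-\|P(\chi_t-\phi_t)\|^2+\|P\chi_t\|^2 .
\end{equation}
Summing over $t$ gives $\sum_t\|P(\chi_t-\phi_t)\|^2\le\sum_t\|P\chi_t\|^2$, and hence $\sum_t\|P\phi_t\|^2\le4\sum_t\|P\chi_t\|^2$. By the last sentence of Step~1, the expectation of the right side is at most $4N\Tr(\sigma_0P)$. Inserting both bounds into Eq.~\eqref{eq:loss} completes the proof.
\end{proof}

\subsection{Lower bound}

Put $\eta=4\epsilon$ and $\Gamma=\Gamma(\eta)\ge C\epsilon^{-2}$, where $C$ is sufficiently large. Consider an $N$-query protocol of accuracy $\epsilon$. Adding a dummy query if needed, we may assume $N\ge1$. This is harmless because $\Gamma>64$. Since $\Gamma\le d$, we may also assume $N\le d/2$.

Apply the definition of $\Gamma$ to the probe $(\sigma_0+I/d)/2$, with $\sigma_0$ as in Lemma~\ref{lem:plant}. We obtain an index $l$ and a projector $P$ of rank $r$ such that
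\begin{equation}
s_l(P)\ge\eta,\qquad \Tr(\sigma_0P)+r/d\le2/\Gamma .
\end{equation}
In particular, $r\le d/2$. Let $Y_+$ and $Y_-$ attain the maximum and the minimum in Eq.~\eqref{eq:swing}. Lemma~\ref{lem:plant} and the triangle inequality give
\begin{equation}\label{eq:close}
\tfrac12\|\bar\omega_{Y_+}-\bar\omega_{Y_-}\|_1\le16N/\Gamma .
\end{equation}

It remains to show that the two ensembles have different values of $f_l$. For each fixed $\varphi$,
\begin{equation}
\E_R\,f_l(U_Y)=\Tr(O_lYP\rho_lPY^\dagger)+\Tr[(I-P)\rho_l]\,\frac{\Tr[O_l(I-YPY^\dagger)]}{d-r}.
\end{equation}
The means for $Y_+$ and $Y_-$ therefore differ by at least $\eta-2r/(d-r)\ge\eta-8/\Gamma\ge7\eta/8$.

A function on the unitary group in dimension $d'$ that is $\ell$-Lipschitz for the Frobenius norm deviates from its mean by more than $t$ with probability at most $2\exp(-c\,d't^2/\ell^2)$, where $c>0$ is universal \cite{MM13}. The function $R\mapsto f_l(U_Y)$ is $2$-Lipschitz, and $d-r\ge\Gamma/2\ge C\epsilon^{-2}/2$. For large $C$, it thus lies within $\eta/8$ of its mean with probability at least $19/20$. In that event it is on the same side of the midpoint of the two means as its own mean, at distance at least $5\eta/16>\epsilon$ from the midpoint.

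Comparing the protocol's estimate of $f_l$ with this midpoint identifies the ensemble with probability at least $\frac23\cdot\frac{19}{20}>\frac58$. The trace distance in Eq.~\eqref{eq:close} is therefore at least $1/4$, and $N\ge\Gamma/64$. Only the final measurement depended on $l$. This proves Eq.~\eqref{eq:Ulower} in the stated form. \hfill$\square$

\end{document}
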